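# Learning Restricted Boltzmann Machines faster than greedy quantum search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a Restricted Boltzmann Machine (RBM) is the graph joining each visible node to its two-hop neighbors. For ferromagnetic and locally consistent RBMs with $n$ visible nodes, Zhao, Agrawal and Rebentrost recover this graph in quantum time $\tilde O(n^{3/2})$, given quantum random access to $O(\log n)$ samples. We recover it in quantum time $O(n^{17/12+\epsilon})$ from $O(\log n)$ classical samples, without quantum random access memory. The exponent does not depend on the strength of the interactions. The amortized cost per node, $O(n^{5/12+\epsilon})$, is polynomially below the $\Omega(\sqrt n)$ queries needed to learn one neighborhood alone. The main step is a worst-case quantum algorithm that performs $n$ correlation searches jointly.

## I. Introduction

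An RBM is a graphical model with a visible layer and a hidden layer, in which all interactions run between the layers. Samples reveal only the visible layer. Structure learning asks for the conditional dependencies among the visible nodes, which are described by their two-hop neighborhoods.

Bresler, Koehler and Moitra [2] solved this problem for ferromagnetic RBMs with non-negative external fields. Goel [3] solved it for the larger class of locally consistent RBMs with arbitrary fields. Both algorithms are greedy, in the manner of Bresler's algorithm for Ising models [4]. For fixed bounds on the weights, they use $O(\log n)$ samples and $\tilde O(n^2)$ time.

Zhao, Agrawal and Rebentrost [1, Theorems 4 and 6] carried out each greedy step by quantum maximum finding [5]. This takes $\tilde O(\sqrt n)$ time per node and $\tilde O(n^{3/2})$ time for the graph, provided the samples can be queried in superposition at unit cost.

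The exponent $3/2$ also arises from another direction. Already for an RBM whose graph is a perfect matching, the task is to find weakly correlated pairs among $n$ vectors. Following Valiant [6], Karppa, Kaski and Kohonen [7] and Alman [8] detect such pairs classically in time $O(n^{2\omega/3+\epsilon})$, where $\omega$ is the matrix multiplication exponent. The recent bound $\omega\le 9/4$ [9] turns this into $O(n^{3/2+\epsilon})$. We know of no published algorithm, classical or quantum, that learns these RBMs with an exponent below $3/2$ by a constant independent of the weights. We give one.

**Theorem 1** (Informal version of Theorem 4). *For ferromagnetic and locally consistent RBMs with fixed bounds on the weights, a quantum algorithm recovers all $n$ two-hop neighborhoods with high probability from $O(\log n)$ samples in time $O(n^{17/12+\epsilon})$. It needs no quantum access to the samples.*

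The value $17/12$ uses the matrix multiplication bounds of [9, 10]. With only the bounds known in 2012, the same algorithm has exponent below $1.482$.

We amplify correlations by tensor powers and add the resulting vectors with random signs, as in [6–8]. We recover indices digit by digit, as in [11]. What remains is to compute the diagonals of many implicit $m\times m$ matrices with entries of order one. Classical random probing needs about $m$ vectors per matrix. Our circuit uses about $\sqrt m$ vectors in superposition, and processes the vectors of all the matrices together by fast matrix multiplication.

The circuit is built from a known factorization of harmonic oscillator evolution [12], which Jain *et al.* [13] used for fast-forwarding. Its output is read as in Jordan's gradient algorithm [14]. Strong correlations among the visible nodes can make the implicit matrices too large in norm for this circuit. We correct this by a trace-preserving transformation, related in spirit to the deflation step of Hutch++ [15].

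Sec. II fixes the definitions and tools. Sec. III develops the correlation search, and Sec. IV applies it to RBMs. Two proofs are deferred to the appendices.

## II. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log_2 n\rceil^2$. The norm $\|\cdot\|$ is the Euclidean or operator norm. For $x,y\in\mathbb R^M$, put $\langle y,x\rangle=y^{\mathsf T}x/M$.

A quantity is *negligible* if it decays faster than every inverse power of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. These bounds are uniform over inputs, so polynomially many such events may be intersected.

Throughout, $\eta\le1/20$ is a small positive constant with $1/\eta$ an integer. The notation $a\lesssim a'$ means $a\le n^{C\eta}a'$ for large $n$, where $C$ is an absolute constant.

**Restricted Boltzmann Machines.** An RBM $(J,f,g)$ has visible spins $X\in\{\pm1\}^n$ and hidden spins $Y\in\{\pm1\}^{n_h}$, with

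$$\Pr(X=x,Y=y)\propto\exp(x^{\mathsf T}Jy+f^{\mathsf T}x+g^{\mathsf T}y).$$

**Definition 1.** The *two-hop neighborhood* $\mathcal N_2(u)$ is the smallest $S\subseteq[n]\setminus\{u\}$ such that, given $X_S$, the spin $X_u$ is independent of the other visible spins.

**Definition 2.** An RBM is *$(\alpha,\beta)$-non-degenerate* if every nonzero $|J_{ij}|$ is at least $\alpha$, and all sums $\sum_j|J_{ij}|+|f_i|$ and $\sum_i|J_{ij}|+|g_j|$ are at most $\beta$. It is *locally consistent* if no column of $J$ contains entries of both signs.

Ferromagnetic RBMs, which have $J,f,g\ge0$, are locally consistent. We treat $0<\alpha\le\beta$ as constants.

**Computational model.** A classical random access machine reads the input and runs quantum circuits of one- and two-qubit gates. Time counts classical steps and gates. There are no oracles.

Numbers have $\operatorname{polylog}n$ bits, and each matrix product is computed exactly before rounding. Every numerical routine below has polylogarithmic depth in matrix operations and values bounded by $2^{\operatorname{polylog}n}$. This precision therefore makes all rounding errors negligible.

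**Matrix multiplication.** Let $\omega(a)$ be the exponent of multiplying an $N\times N^a$ matrix by an $N^a\times N$ matrix. It is unchanged by permuting the three dimensions, and is the same over $\mathbb Q$ and $\mathbb C$ [16]. For our numbers, such products have uniform Boolean circuits of size $\tilde O(N^{\omega(a)+\eta})$. Define

$$\gamma=\max\Big\{\frac{\omega(1)+2}{3},\ \frac{\omega(5/3)}{2}\Big\}\ge\frac43. \tag{1}$$

It is known that $\omega(1)\le9/4$ [9], and that $\omega(a)\le1+a+1/(4a)$ for $a\ge1$ [10, Corollary 1.2]. Hence

$$\gamma\le\max\{17/12,\ 169/120\}=17/12.$$

The older bounds $\omega(1)<2.376$ and $\omega(2)<3.257$ [17], with convexity of $\omega(\cdot)$, give $\gamma<1.482$.

**Matrix concentration.** All dimensions below are polynomial in $n$. Let $\xi_j\in[-1,1]$ be independent with mean zero, and let $D_j$ be fixed $d_1\times d_2$ matrices. The matrix Hoeffding inequality [18, Theorem 1.3], applied to the symmetric dilation, states that

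$$\Pr\Big(\Big\|\sum_j\xi_jD_j\Big\|\ge x\Big)\le(d_1+d_2)e^{-x^2/8\sigma^2},\qquad \sigma^2=\max\Big\{\Big\|\sum_jD_jD_j^{\mathsf T}\Big\|,\Big\|\sum_jD_j^{\mathsf T}D_j\Big\|\Big\}.$$

For fixed vectors $p_j,q_j$, it follows that w.o.p.

$$\Big\|\sum_j\xi_jp_jq_j^{\mathsf T}\Big\|^2\le\ell\sum_j\|p_j\|^2\|q_j\|^2, \tag{2}$$

$$\Big\|\sum_j\xi_jp_jq_j^{\mathsf T}\Big\|^2\le\ell\Big(\max_j\|q_j\|^2\,\Big\|\sum_jp_jp_j^{\mathsf T}\Big\|+\max_j\|p_j\|^2\,\Big\|\sum_jq_jq_j^{\mathsf T}\Big\|\Big). \tag{3}$$

The matrix Bernstein inequality [18, Theorem 1.4] concerns independent centered symmetric $d\times d$ matrices $D_j$ with $\|D_j\|\le a$ and $\|\sum_j\mathbb ED_j^2\|\le\sigma^2$. It bounds $\Pr(\|\sum_jD_j\|\ge x)$ by $2d\exp(-x^2/(2\sigma^2+2ax/3))$.

Consequently, if $\Theta$ is a sum of independent positive semidefinite matrices of norm at most $2$, then w.o.p.

$$\mathbb E\Theta\preceq2\Theta+\ell I. \tag{4}$$

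To see this, multiply the centered summands on both sides by $(\mathbb E\Theta+\ell I)^{-1/2}$, and take $a=\sigma^2=2/\ell$ and $x=1/2$.

## III. Quantum correlation search

We are given queries $y_1,\dots,y_n$ and data vectors $x_1,\dots,x_n$, and want a correlated data vector for every query that has one. After padding with zero vectors, assume that

$$t=n^{1/6},\qquad m=t^2=n^{1/3}$$

are integers. Divide $[n]$ into consecutive *groups* $G$ of size $m$. A subscript $G$ on a matrix with $n$ rows selects the rows in $G$.

**Definition 3.** Let $B\ge2$ be a constant, and let $b=B^k$ satisfy $\sqrt n\le b\le n^{1/2+6\eta}$. A *product matrix* is an $n\times b$ matrix each of whose rows is a Kronecker product of $k$ vectors in $[-1,1]^B$. It is given by these factors.

The inner product of two such rows costs $O(\log n)$ arithmetic operations.

Let $U,V$ be product matrices with rows $u_i^{\mathsf T},v_i^{\mathsf T}$. For $z\in\{\pm1\}^n$ and a $b\times b$ matrix $W$ with polynomially bounded entries, set

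$$A_G=\frac{U_GWV_G^{\mathsf T}}{\sqrt n},\qquad \Phi(z,W)=\frac1{\sqrt n}\sum_iz_i\,u_i^{\mathsf T}Wv_i=\sum_G\operatorname{tr}(A_GZ_G), \tag{5}$$

where $Z_G=\operatorname{diag}(z_i:i\in G)$. Our first goal is to apply $\Phi$ as a phase.

**The phase circuit.** The ground energy of a system of harmonic oscillators is proportional to the trace of its frequency matrix. Combined with the factorization in [12, 13], this gives the following lemma.

**Lemma 1.** *Let $K_w$ be real symmetric $d\times d$ matrices indexed by bit strings $w$, with $d\le\operatorname{poly}(n)$. Suppose a Boolean circuit of size $N\ge d$ computes $K_wx$, to negligible error, from $w$ and any polynomially bounded $x$. With $\tilde O(N)$ gates one can, w.o.p., prepare a state $|\psi\rangle$ and apply a circuit controlled by $w$ that performs*

$$|w\rangle|\psi\rangle\mapsto e^{-\mathrm i\operatorname{tr}K_w}|w\rangle|\psi\rangle$$

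*up to negligible error whenever $\|K_w\|\le1/2$.*

The proof is in Appendix A. We will use the lemma with $t$ vectors per group, at the following cost.

**Lemma 2.** *Given $W$ and an $m\times t$ matrix $\Xi_G$ for each group, a Boolean circuit of size $\lesssim n^\gamma$ computes all products $A_G\Xi_G$ and $A_G^{\mathsf T}\Xi_G$.*

*Proof.* Split the rows as $u_i=u_i'\otimes u_i''$ and $v_i=v_i'\otimes v_i''$. Choose the length of the first factor to be the largest power of $B$ not exceeding $t$. The second factor then has length at most $Bb/t\lesssim m$.

First compute

$$(V_G^{\mathsf T}\Xi_G)_{(p,q),r}=\sum_{i\in G}\big(v'_{ip}(\Xi_G)_{ir}\big)\,v''_{iq}.$$

The pair $(p,r)$ takes at most $t^2=m$ values, so this is a matrix product with all dimensions $\lesssim m$. Over all groups it costs $\lesssim(n/m)m^{\omega(1)}=n^{(\omega(1)+2)/3}$.

Next place the results side by side, which gives a $b\times n^{5/6}$ matrix, and multiply it by $W$. This costs $\lesssim n^{\omega(5/3)/2}$ and yields every $Y_G=WV_G^{\mathsf T}\Xi_G$.

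Finally,

$$(U_GY_G)_{ir}=\sum_pu'_{ip}\sum_qu''_{iq}(Y_G)_{(p,q),r}.$$

The inner sums again form a product with dimensions $\lesssim m$. The outer sums cost $O(m^2)$ operations per group. The transposed products are computed in the same way. ∎

To use only $t$ vectors per group, we need matrices of norm about $t=\sqrt m$. The matrix $A_G$ need not have this property. For instance, if all rows in a group coincide, its norm can be of order $m$. We therefore replace $A_GZ_G$ by another matrix with essentially the same trace.

Let $\Gamma\succeq0$ be an $m\times m$ matrix with diagonal entries at most $4$. Put $R_\lambda=\lambda(\Gamma+\lambda I)^{-1}$ and

$$\mathcal K_\Gamma(A,Z)=R_1AR_1Z+\sum_{\lambda=1,2,4,\dots,2^{\ell-1}}\Big[R_\lambda AR_{2\lambda}Z(I-R_{2\lambda})+(I-R_{2\lambda})ZR_\lambda AR_\lambda\Big]. \tag{6}$$

This expression is linear in $A$.

**Lemma 3.** *(a) For every $A$ and every diagonal sign matrix $Z$,*

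$$|\operatorname{tr}\mathcal K_\Gamma(A,Z)-\operatorname{tr}(AZ)|\le8m^22^{-\ell}\|A\|,\qquad\|\mathcal K_\Gamma(A,Z)\|\le(2\ell+1)\|A\|.$$

*(b) Let $A=n^{-1/2}\sum_j\xi_ja_ja_j'^{\mathsf T}$ have polynomially many terms. Suppose the vectors $a_j,a_j'\in[-1,1]^m$ are fixed, the $\xi_j$ are independent and centered with $|\xi_j|\lesssim1$, and*

$$\frac1n\sum_j\big(a_ja_j^{\mathsf T}+a_j'a_j'^{\mathsf T}\big)\preceq L(\Gamma+I)\quad\text{for some }L\lesssim1. \tag{7}$$

*If $Z$ is uniformly random and independent of the $\xi_j$, then $\|\mathcal K_\Gamma(A,Z)\|\lesssim t$ w.o.p.*

The proof is in Appendix B.

**Lemma 4.** *Let $U,V$, a number $\kappa\in(0,1]$, and a matrix $\Gamma_G$ as above for each group be given. Write $\mathcal K_G=\mathcal K_{\Gamma_G}(A_G,Z_G)$. In time $\lesssim n^\gamma$ one can apply a circuit controlled by $(z,W)$ that multiplies $|z,W\rangle$ by $e^{-\mathrm i\kappa\Phi(z,W)}$, up to negligible error, whenever*

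$$\kappa\|\mathcal K_G\|\le t/2\quad\text{for every }G. \tag{8}$$

*Proof.* We first compute the matrices $R_\lambda$ classically. Since $\|\Gamma_G\|\le4m$, the matrix $D=I-(\Gamma_G+\lambda I)/(4m+\lambda)$ has its spectrum in $[0,1-1/(4m+1)]$. Hence $O(\log n)$ factors of

$$R_\lambda=\frac{\lambda}{4m+\lambda}\prod_{r\ge0}\big(I+D^{2^r}\big)$$

give negligible error. The total cost is $\lesssim(n/m)m^{\omega(1)}\le n^\gamma$.

Now consider the symmetric matrix

$$K=\frac{\kappa}{2t}\bigoplus_G\big(\mathcal K_G+\mathcal K_G^{\mathsf T}\big)\otimes I_t$$

of dimension $nt$. By (8), its norm is at most $1/2$. By Lemma 3(a), its trace is $\kappa\Phi(z,W)$ up to negligible error.

A vector of length $nt$ consists of one $m\times t$ matrix per group. Multiplying it by $K$ takes $O(\ell)$ uses of Lemma 2, and $O(\ell)$ products per group with $R_\lambda$ or $Z_G$. Lemma 1 completes the proof. ∎

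We will keep one of $z,W$ classical and put the other in a uniform superposition of signs. Suppose (8) holds w.o.p. when the latter is drawn uniformly at random. By Markov's inequality, w.o.p. over the classical choices, the basis states that violate (8) have negligible total weight. The output is then negligibly close to the state with the exact phases.

**Reading the phases.** The next lemma is a one-qubit-per-coordinate form of the readout in [14], with the bias removed.

**Lemma 5.** *Let $h\in[-1/4,1/4]^N$. From $\ell$ copies of $2^{-N/2}\sum_{z\in\{\pm1\}^N}e^{-\mathrm iz^{\mathsf T}h}|z\rangle$ one obtains, in time $\tilde O(N)$, a vector $\hat h\in[-1,1]^N$ with independent coordinates and $|\mathbb E\hat h_i-h_i|\le2^{-\ell}$.*

*Proof.* The state is a product state, and qubit $i$ has relative phase $2h_i$. Measuring Pauli $Y$ on this qubit in each copy gives independent signs $\xi_1,\dots,\xi_\ell$ of mean $\sin2h_i$.

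Write $\arcsin y=\sum_{r\ge1}c_ry^r$, where $c_r\ge0$ and $\sum_rc_r=\pi/2$. Set $\hat h_i=\frac12\sum_{r\le\ell}c_r\xi_1\cdots\xi_r$. Then $|\hat h_i|\le\pi/4$, and the bias is at most $2^{-\ell}$ because $|\sin2h_i|\le1/2$. ∎

Let $U,V,\bar U,\bar V$ be product matrices, and put $F=U\bar U^{\mathsf T}/b$ and $H=V\bar V^{\mathsf T}/b$. The entries of $F$ and $H$ lie in $[-1,1]$. Call a pair $(i,j)$ *heavy* if $\max\{|F_{ij}|,|H_{ij}|\}>n^{-1/4}$.

**Lemma 6.** *Suppose each $i$ lies in at most $\ell$ heavy pairs, and each $j$ forms a heavy pair with at most $\ell$ indices $i$ of any one group. For uniformly random $s\in\{\pm1\}^n$, a quantum algorithm estimates all the sums*

$$h_i=\sum_js_jF_{ij}H_{ij},\qquad i\in[n],$$

*to within $n^{-2\eta}$ w.o.p. Its running time is $\lesssim n^\gamma$, whether or not the hypotheses hold.*

*Proof.* Let $W^*=n^{-1/2}\sum_js_j\bar u_j\bar v_j^{\mathsf T}$. Then

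$$\frac{u_i^{\mathsf T}W^*v_{i'}}{\sqrt n}=\frac{b^2}{n}\sum_js_jF_{ij}H_{i'j}. \tag{9}$$

A first pass estimates $W^*$, and a second evaluates (9) for $i=i'$.

*First pass.* Apply Lemma 4 to $\bar U,\bar V$, with $z=s$ and with $W$ in a uniform superposition of sign matrices. Here $\Phi(s,W)=\sum_{p,q}W_{pq}W^*_{pq}$. Take

$$\Gamma_G=(\bar U_G\bar U_G^{\mathsf T}+\bar V_G\bar V_G^{\mathsf T})/b,$$

which costs $\tilde O(m^2)$ per group.

The matrix $A_G$ has the form required by Lemma 3(b). Its coefficients are the $W_{pq}$, and the corresponding vectors are column $p$ of $\bar U_G$ and column $q$ of $\bar V_G$. Condition (7) holds with $L=b^2/n$. Thus $\|\mathcal K_G\|\lesssim t$ w.o.p. Also $|W^*_{pq}|\le\sqrt\ell$ w.o.p., by (2).

Choose $\kappa=\kappa_1=n^{-C_1\eta}$, with $C_1$ a large enough absolute constant. Then w.o.p. (8) holds and $|\kappa_1W^*_{pq}|\le1/4$. Prepare $\ell$ copies, apply Lemma 5, and divide by $\kappa_1$. Up to a negligible change in distribution, the result is

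$$\hat W=W^*+E+E_0.$$

Conditionally on $s$, the entries of $E$ are independent, centered and bounded by $2/\kappa_1$. The entries of $E_0$ are negligible.

*Second pass.* Apply Lemma 4 to $U,V$, with $W=\hat W$ and with $z$ in uniform superposition. To define $\Gamma_G$, fix a group and call $j$ *light* if it forms no heavy pair with that group. For light $j$, let $a_j$ and $a_j'$ be $n^{1/4}$ times the columns $F_{G,j}$ and $H_{G,j}$. For other $j$, let both be zero. Draw $j_1,\dots,j_m$ independently and uniformly from $[n]$, and set

$$\Gamma_G=\frac{U_GU_G^{\mathsf T}+V_GV_G^{\mathsf T}}b+\frac1m\sum_{r=1}^m\big(a_{j_r}a_{j_r}^{\mathsf T}+a'_{j_r}a_{j_r}'^{\mathsf T}\big).$$

This matrix has diagonal entries at most $4$. Only the sampled columns need to be evaluated, so it costs $\lesssim m^{\omega(1)}$. By (4), w.o.p. the vectors $a_j,a_j'$ satisfy (7) with $L=\ell$. Note that $\Gamma_G$ is independent of $s$, $E$ and $z$.

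By (9), up to a negligible term,

$$A_G=\frac{b^2}{n}\cdot\frac1{\sqrt n}\sum_js_ja_ja_j'^{\mathsf T}+\frac{b^2}{n}\sum_{j\text{ not light}}s_jF_{G,j}H_{G,j}^{\mathsf T}+\frac{U_GEV_G^{\mathsf T}}{\sqrt n}.$$

Lemma 3(b) applies to the first term. Conditionally on $s$, it applies to the third term as it did in the first pass.

The middle sum has at most $\ell m$ terms, and each column in it has squared norm at most $\ell+m/\sqrt n\le\ell+1$. By (2), the middle term has norm $\lesssim\sqrt m=t$ w.o.p., so Lemma 3(a) controls its contribution. By linearity, $\|\mathcal K_G\|\lesssim t$ w.o.p.

The coefficient of $z_i$ in $\Phi(z,\hat W)$ is, up to a negligible term,

$$\frac{b^2}{n}h_i+\frac{u_i^{\mathsf T}Ev_i}{\sqrt n}. \tag{10}$$

The heavy pairs contribute at most $\ell$ to $|h_i|$. Applying the scalar case of (2) to the other pairs and to $E$ shows that (10) has absolute value $\lesssim1$ w.o.p. We can therefore choose $\kappa=\kappa_2=n^{-C_2\eta}$ so that w.o.p. both (8) and the hypothesis of Lemma 5 hold. Let $\tilde h_i$ be the output of that lemma multiplied by $n/(b^2\kappa_2)$.

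*Averaging.* We always have $|\tilde h_i|\le1/\kappa_2$. The second term of (10) has mean zero given $s$. Events of negligible probability change the means of polynomially bounded variables only negligibly. Hence $\mathbb E[\tilde h_i\mid s]-h_i$ is negligible for all but a negligible fraction of $s$.

Repeat both passes $\lceil\ell n^{4\eta}/\kappa_2^2\rceil\lesssim1$ times with the same $s$, and average. Hoeffding's inequality gives the stated accuracy w.o.p. ∎

**Main result.** We now remove the hypotheses of Lemma 6. Let $\rho\in(0,1/2]$ be a constant. Choose an integer $c$, depending only on $\eta$, such that

$$c\eta\ge4,\qquad 2^{c\eta/2}\ge3\sqrt{20/\eta}. \tag{11}$$

Define thresholds by $\rho_0=\rho$ and $\rho_{\nu+1}=\rho_\nu^{\,c}$. In stage $\nu$ of the algorithm, a pair $(i,j)$ is *close* if $|\langle y_i,x_j\rangle|\ge\rho_{\nu+1}$, and *strong* if $|\langle y_i,x_j\rangle|\ge\rho_\nu$.

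> **Algorithm 1: QuantumCorrelationSearch**
>
> For $\nu=1/\eta-1,\dots,1,0$, run $\lceil n^{3\eta}\rceil$ trials of the following steps. Answers are retained. Changes to the vectors last for one trial only.
>
> 1. Set the answered queries to zero. Keep each $x_j$ independently with probability $\frac12n^{-(\nu+1)\eta}$, and set the others to zero.
> 2. Draw $m\ell$ uniform indices $i$, and list every $j$ close to one of them. Abandon the trial if the list is longer than $m\ell^2$. Answer every query close to a listed $j$ with such a $j$, and set that query to zero.
> 3. Permute the queries uniformly at random.
> 4. Let $B=\lceil1/\rho_{\nu+1}\rceil$, and let $k$ be least with $b=B^k\ge n^{1/2+5\eta}$. Draw $2k$ lists of $B$ coordinates, all independently and uniformly from $[M]$. Row $i$ of $U$ is the Kronecker product of the restrictions of $y_i$ to the first $k$ lists. The last $k$ lists give $V$. Form $\bar U,\bar V$ from the $x_j$ with the same lists.
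> 5. For each binary digit position, run Lemma 6 after zeroing the rows $j$ of $\bar U$ that have digit $0$ there. Set that digit of $j(i)$ to $1$ if the estimate of $h_i$ has absolute value at least $n^{-\eta}/2$, and to $0$ otherwise.
> 6. Answer $i$ with $j(i)$ if direct computation shows that this pair is close.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For every constant $\rho\in(0,1/2]$ and all $y_1,\dots,y_n,x_1,\dots,x_n\in[-1,1]^M$, Algorithm 1, with a suitable $\eta$, runs in time $O(Mn^{\gamma+\epsilon})$. Every answer $j$ to a query $i$ satisfies $|\langle y_i,x_j\rangle|\ge\rho^{C_\epsilon}$. With overwhelming probability, every query with $\max_j|\langle y_i,x_j\rangle|\ge\rho$ is answered.*

*Proof.* All answers are verified, so their guarantee holds with $C_\epsilon=c^{1/\eta}$. Step 2 costs $\tilde O(Mn^{4/3})$, step 5 costs $\lesssim n^\gamma$, and the other steps cost $\tilde O(Mn)$. There are $\lesssim1$ trials. A small enough $\eta$, depending only on $\epsilon$, gives the time bound.

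We prove that the following invariant holds w.o.p.:

*Before stage $\nu$, each unanswered query has at most $n^{(\nu+1)\eta}$ close partners. After the stage, each has fewer than $n^{\nu\eta}$ strong partners.*

The first assertion is trivial for the first stage. The second assertion for one stage implies the first for the next stage, and for $\nu=0$ it proves the theorem. Assume the first assertion and consider one trial.

*The hypotheses of Lemma 6.* After step 1, the number of close partners of a query is binomial with mean at most $1/2$. It is therefore at most $\ell$ w.o.p., and then the trial is not abandoned.

An index $j$ close to more than $n/m$ queries escapes the list in step 2 with probability at most $e^{-\ell}$. So after that step, w.o.p. every $j$ is close to at most $n/m$ queries. After step 3, a given group contains $\ell$ of these with probability at most $\binom m\ell m^{-\ell}\le1/\ell!$.

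It remains to show that every heavy pair is close. The entry $F_{ij}$ is a product of $k$ independent factors. Each factor is an average of $B$ independent variables in $[-1,1]$ with mean $\langle y_i,x_j\rangle$. If the pair is not close, this mean is at most $2/B\le B^{-1/2}$ in absolute value.

Put $q=20/\eta$. By symmetrization and Khintchine's inequality, each factor then has $L^q$ norm at most $B^{-1/2}+2\sqrt{q/B}\le3\sqrt{q/B}$. Since $B\ge2^c$, condition (11) bounds the $L^q$ norm of $F_{ij}$ by $b^{\eta/2-1/2}\le n^{\eta/2}b^{-1/2}$. Markov's inequality gives

$$|F_{ij}|\le n^\eta b^{-1/2}\le n^{-1/4-3\eta/2} \tag{12}$$

except with probability $n^{-10}$. The same holds for $H_{ij}$.

Thus, except with probability $O(n^{-8})$, all pairs that are not close satisfy these bounds, and the hypotheses of Lemma 6 hold. Zeroing rows in step 5 preserves them.

*Finding a partner.* Fix an unanswered query $i$ with at least $n^{\nu\eta}$ strong partners. With probability at least

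$$n^{\nu\eta}\cdot\tfrac12n^{-(\nu+1)\eta}\cdot\tfrac12=\tfrac14n^{-\eta},$$

step 1 keeps exactly one close partner $j^*$ of $i$, and this partner is strong. Suppose this happens and step 2 does not already answer $i$.

By (11), $B^\eta\ge\rho_\nu^{-4}\ge4\rho_\nu^{-2}$. By Chebyshev's inequality, each of the $2k$ independent factors of $F_{ij^*}H_{ij^*}$ has absolute value at least $\rho_\nu/2$ with probability at least $1-4/(B\rho_\nu^2)\ge1/2$. Therefore, with probability at least $4^{-k}\ge n^{-\eta}$,

$$|F_{ij^*}H_{ij^*}|\ge(\rho_\nu^2/4)^k\ge b^{-\eta}\ge n^{-\eta}.$$

By (12) and (2), all other indices together contribute at most $\sqrt\ell\,n^{-3\eta}$ to $|h_i|$ w.o.p. The estimation error is at most $n^{-2\eta}$. Step 5 then reads every digit of $j^*$ correctly.

Each trial thus answers $i$ with probability at least $n^{-2\eta}/4-O(n^{-8})$, whatever happened in earlier trials. The probability that all $\lceil n^{3\eta}\rceil$ trials fail is $e^{-\Omega(n^\eta)}$. A union bound over queries and stages proves the invariant. ∎

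## IV. Structure learning for locally consistent RBMs

For distinct visible nodes $u,v$ and a set $S\subseteq[n]\setminus\{u,v\}$, write

$$\operatorname{Cov}(u,v\mid S)=\mathbb E\big[\operatorname{Cov}(X_u,X_v\mid X_S)\big].$$

A hat denotes the same quantity under the empirical distribution of $M$ independent samples. By Definition 1, $\operatorname{Cov}(u,v\mid S)=0$ whenever $\mathcal N_2(u)\subseteq S$.

**Classical greedy algorithm.** Goel's algorithm repeatedly adds a node of largest conditional covariance to $S$, and then prunes $S$. It rests on the following inequality.

**Theorem 3** (Goel [3], Lemma 2 of the arXiv version). *Let $\tau=\alpha^2e^{-12\beta}$. In an $(\alpha,\beta)$-non-degenerate locally consistent RBM, $\operatorname{Cov}(u,v\mid S)\ge\tau$ for every $v\in\mathcal N_2(u)$ and every $S\subseteq[n]\setminus\{u,v\}$.*

We also need a uniform sampling bound.

**Lemma 7.** *For $T\ge1$, a sample of size $M=O(\tau^{-2}(2^T+T\log n))$ ensures, with probability at least $1-1/(2n)$, that*

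$$|\widehat{\operatorname{Cov}}(u,v\mid S)-\operatorname{Cov}(u,v\mid S)|\le\tau/4\quad\text{for all }u,v\text{ and }|S|\le T. \tag{13}$$

*Proof.* At most $n^{T+2}2^{2^{T+2}}$ events depend on at most $T+2$ visible spins. By Hoeffding's inequality and a union bound, all their empirical probabilities are accurate to $\tau/32$ with the stated probability.

For a variable $Y$ in $[-1,1]$, let $\mathcal V(Y)=\min_\phi\mathbb E(Y-\phi(X_S))^2$, where $\phi$ may be restricted to values in $[-1,1]$. Under either distribution,

$$\operatorname{Cov}(u,v\mid S)=\mathcal V\Big(\frac{X_u+X_v}2\Big)-\mathcal V\Big(\frac{X_u-X_v}2\Big).$$

The squared losses lie in $[0,4]$, so each minimum changes by at most $4\tau/32$ between the two distributions. ∎

**Quantum greedy algorithm.** The greedy step does not need the largest covariance, since any covariance above a fixed positive constant makes progress. This lets Theorem 2 serve all nodes at once.

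Let $x_v\in\{\pm1\}^M$ list the sampled values of node $v$. For a current set $S_u$, let $y_u\in[-1,1]^M$ list the sampled values of

$$\tfrac12\big(X_u-\widehat{\mathbb E}[X_u\mid X_{S_u}]\big).$$

Then $\langle y_u,x_v\rangle=\frac12\widehat{\operatorname{Cov}}(u,v\mid S_u)$ for $v\notin S_u\cup\{u\}$, and $\langle y_u,x_v\rangle=0$ for $v\in S_u$. Since $\alpha\le\beta$, we have $\tau<1$. Set

$$\rho=\tau/4,\qquad\theta=\rho^{C_{\epsilon/2}},\qquad T=\lfloor\theta^{-2}\rfloor+1. \tag{14}$$

To keep a node from finding itself, we split the nodes by their binary digits, as in [7].

> **Algorithm 2: QuantumGreedyRbmGraph**
>
> 1. Set $S_u=\varnothing$ for every $u$.
> 2. Repeat the following round $T$ times.
>    - Compute every $y_u$.
>    - For each binary digit position and each $a\in\{0,1\}$, run Algorithm 1 with parameters $\rho$ and $\epsilon/2$. Use the $y_u$ whose index has digit $a$ and the $x_v$ whose index has digit $1-a$. Replace the other vectors by zero.
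>    - If $u$ received any answers, add one of them to $S_u$.
> 3. Output $\widehat{\mathcal N}_2(u)=\{v\in S_u:\widehat{\operatorname{Cov}}(u,v\mid S_u\setminus\{v\})\ge\tau/2\}$ for every $u$.

**Main result.**

**Theorem 4.** *Fix $\alpha,\beta,\epsilon>0$, and let $T$ be the constant in (14). Given*

$$M=\Theta\big(\tau^{-2}(2^T+T\log n)\big)=O(\log n)$$

*classical samples from an $(\alpha,\beta)$-non-degenerate locally consistent RBM, Algorithm 2 outputs $\mathcal N_2(u)$ for all $u\in[n]$ with probability at least $1-1/n$, for large $n$. It runs in time $O(n^{\gamma+\epsilon})$, where $\gamma\le17/12$ is defined in (1), and uses no quantum random access memory.*

*Proof.* With the stated probability, (13) holds and every call to Algorithm 1 succeeds. Assume both, and fix $u$.

Consider the empirical prediction error $\min_\phi\widehat{\mathbb E}(X_u-\phi(X_{S_u}))^2$, which lies in $[0,1]$. Suppose $v$ is added to $S_u$, and let $\Delta=\widehat{\operatorname{Cov}}(u,v\mid S_u)$ before the addition. Theorem 2 gives $|\Delta|\ge\theta$. Adding $\Delta X_v$ to the previous optimal predictor changes its error by $-2\Delta^2+\Delta^2\le-\theta^2$. There are therefore at most $\theta^{-2}<T$ additions, and in some round $u$ receives no answer.

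Suppose a node $v\in\mathcal N_2(u)$ were missing from $S_u$ in that round. Theorem 3 and (13) would give $\langle y_u,x_v\rangle\ge3\tau/8>\rho$. The indices $u$ and $v$ differ in some digit, so the corresponding call would answer $u$. This contradiction shows that $\mathcal N_2(u)\subseteq S_u$ from that round on.

In step 3, a true neighbor has empirical covariance at least $3\tau/4$. For any other $v\in S_u$, the set $S_u\setminus\{v\}$ contains $\mathcal N_2(u)$, so the empirical covariance is at most $\tau/4$. The output is therefore correct.

There are $O(T\log n)$ calls, each of cost $O(Mn^{\gamma+\epsilon/2})$. The remaining work takes $\tilde O(n)$ time. ∎

The next statement shows that the gain has to come from treating many nodes together.

**Proposition 1.** *Let $\beta\ge2\alpha$. Learning one prescribed neighborhood of an $(\alpha,\beta)$-non-degenerate ferromagnetic RBM with probability $2/3$ requires $\Omega(\sqrt n)$ quantum queries to sample entries, for any number of samples.*

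*Proof.* Take zero fields and one hidden node, joined with weight $\alpha$ to node $1$ and to an unknown node $v$. Then $\mathcal N_2(1)=\{v\}$.

For each sample, draw $X_1$ uniformly. For each $j>1$, independently draw two candidates: a uniform sign, and $X_1$ times a sign of mean $\tanh^2\alpha$. Using the second candidate exactly when $j=v$ produces a sample of this RBM.

A quantum query to the samples can thus be simulated by two queries to an oracle marking $v$. Finding $v$ requires $\Omega(\sqrt n)$ such queries [19]. ∎

## V. Discussion and conclusion

For both classes of RBMs considered in [1], Theorem 4 lowers the time needed to learn the graph from $\tilde O(n^{3/2})$ to $O(n^{17/12+\epsilon})$ and removes the assumption of quantum access to the data. Theorem 2 places no restriction on the number or arrangement of correlated pairs, so no correlation decay is needed.

The result is asymptotic. It relies on fast matrix multiplication, and its constants grow rapidly as $\epsilon$ or $\tau$ decreases. In the sample bound, the coefficient of $\log n$ is polynomial in $1/\tau$, but the additive term $2^T$ is doubly exponential in $\beta$. Doubly exponential dependence also occurs in [1, 3] for locally consistent RBMs. It does not occur in [1, 2] for ferromagnetic RBMs with non-negative fields.

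Writing down the graph takes $\Omega(n)$ time. We do not know whether nearly linear time is achievable, or whether an exponent below $3/2$ is possible without fast matrix multiplication.

## Appendix A: Proof of Lemma 1

Write $K=K_w$, and assume $\|K\|\le1/2$.

**The continuous identity.** Let $\psi(x)=2^{d/4}e^{-\pi\|x\|^2}$, and let $\mathcal F$ be the Fourier transform with kernel $e^{-2\pi\mathrm i x^{\mathsf T}p}$. For a symmetric matrix $A$, let $\mathcal D_A$ be multiplication by $e^{-\mathrm i\pi x^{\mathsf T}Ax}$. We claim that

$$\mathcal D_{\tan K}\,\mathcal F\,\mathcal D_{\sin2K}\,\mathcal F\,\mathcal D_{\tan K}\,\psi=e^{-\mathrm i\operatorname{tr}K}\psi. \tag{15}$$

Both $\psi$ and $\mathcal F$ are invariant under orthogonal changes of coordinates, so it suffices to treat one eigenvalue $a\in[-1/2,1/2]$. For $\operatorname{Re}\zeta>0$, the transform of $e^{-\pi\zeta x^2}$ is $\zeta^{-1/2}e^{-\pi x^2/\zeta}$, with the principal square root. The five operations change $\zeta$ as follows:

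$$1\ \to\ \frac{e^{\mathrm ia}}{\cos a}\ \to\ e^{-\mathrm ia}\cos a\ \to\ e^{\mathrm ia}\cos a\ \to\ \frac{e^{-\mathrm ia}}{\cos a}\ \to\ 1.$$

The two prefactors multiply to $(e^{\mathrm ia}/\cos a)^{-1/2}(e^{\mathrm ia}\cos a)^{-1/2}=e^{-\mathrm ia}$. This proves (15).

Since $\cos^2a\ge1/2$, each of the six functions $\varphi$ that occur in (15) satisfies

$$|\varphi(x)|\le2^{d/4}e^{-\pi\|x\|^2/2}. \tag{16}$$

**Discretization.** Let $Q$ be the least power of $4$ with $Q\ge(nd)^2$. Let $\mathcal L$ consist of the points of $Q^{-1/2}\mathbb Z^d$ in the box $[-\sqrt Q/2,\sqrt Q/2)^d$. Each coordinate occupies $O(\log n)$ qubits. Define

$$|\varphi\rangle=Q^{-d/4}\sum_{x\in\mathcal L}\varphi(x)|x\rangle.$$

Define $|\varphi\rangle_{\rm per}$ in the same way, with $\varphi(x)$ replaced by $\sum_{r\in\mathbb Z^d}\varphi(x+\sqrt Q\,r)$. By Poisson summation, the quantum Fourier transform

$$|x\rangle\mapsto Q^{-d/2}\sum_{p\in\mathcal L}e^{-2\pi\mathrm i x^{\mathsf T}p}|p\rangle$$

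maps $|\varphi\rangle_{\rm per}$ exactly to $|\mathcal F\varphi\rangle_{\rm per}$. It takes $\tilde O(d)$ gates.

Lattice points outside $\mathcal L$ have $\|x\|^2\ge Q/4$. By (16),

$$\big\||\varphi\rangle-|\varphi\rangle_{\rm per}\big\|\le\sum_{x\in Q^{-1/2}\mathbb Z^d\setminus\mathcal L}|\varphi(x)|\le2^{d/4}e^{-\pi Q/16}(1+2\sqrt Q)^d,$$

which is negligible. The diagonal operations act exactly on the vectors $|\varphi\rangle$. Thus (15) holds on the grid up to negligible error. Poisson summation applied to $\psi^2$ shows that the norm of $|\psi\rangle$ is negligibly close to $1$.

**Gates.** We prepare each coordinate of $|\psi\rangle$ separately. Let $r$ be a power of two with $\log_2n\le r<2\log_2n$. Start with the uniform superposition of grid points in $[-r,r)$. Rotate an ancilla to have success amplitude $e^{-\pi x^2}$, and measure it. An attempt succeeds with probability $\Omega(1/r)$, so $r\ell$ attempts suffice w.o.p. The omitted tail is negligible.

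The Taylor series of $\tan K$ and $\sin2K$ converge geometrically for $\|K\|\le1/2$, and grid points satisfy $\|x\|^2\le dQ/4$. Truncation at degree $\ell$ therefore gives each quadratic phase to negligible error, using $\ell$ products with $K$. Compute the phase reversibly, apply it with one-qubit phase gates, and uncompute. This takes $\tilde O(N)$ gates. For every $w$, including those with $\|K_w\|>1/2$, the circuit leaves the register $w$ unchanged. ∎

## Appendix B: Proof of Lemma 3

**Part (a).** The matrices $R_\lambda$ commute and satisfy $0\preceq R_\lambda\preceq I$. Each of the $2\ell+1$ terms in (6) therefore has norm at most $\|A\|$.

A computation on the eigenvalues of $\Gamma$ gives $R_{2\lambda}-R_\lambda=(I-R_{2\lambda})R_\lambda$. By cyclicity of the trace, the bracket in (6) has trace

$$\operatorname{tr}\big((R_{2\lambda}-R_\lambda)AR_{2\lambda}Z\big)+\operatorname{tr}\big(R_\lambda A(R_{2\lambda}-R_\lambda)Z\big)=\operatorname{tr}(R_{2\lambda}AR_{2\lambda}Z)-\operatorname{tr}(R_\lambda AR_\lambda Z).$$

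The sum telescopes, so $\operatorname{tr}\mathcal K_\Gamma(A,Z)=\operatorname{tr}(R_{2^\ell}AR_{2^\ell}Z)$. Since $\|I-R_{2^\ell}\|\le2^{-\ell}\|\Gamma\|\le4m2^{-\ell}$, this differs from $\operatorname{tr}(AZ)$ by at most $8m^22^{-\ell}\|A\|$.

**Part (b).** After rescaling $A$ by a factor $\lesssim1$, assume $|\xi_j|\le1$. Let $\Sigma=(\Gamma+I)^{1/2}$. For $\lambda\ge1$,

$$\|R_\lambda\Sigma\|^2\le\sup_{x\ge0}\frac{\lambda^2(x+1)}{(x+\lambda)^2}\le\lambda. \tag{17}$$

For the first term of (6), use (3) with $p_j=R_1a_j$ and $q_j=R_1a_j'$. Together with (7) and (17), it gives $\|R_1AR_1\|^2\le2\ell Lm$ w.o.p.

Now fix $\lambda$. Put $P=I-R_{2\lambda}$, and let $R$ be either $R_\lambda$ or $R_{2\lambda}$. We have $P^2\preceq P\preceq\Gamma/(2\lambda)$ and $(R\Sigma)^2\preceq\Gamma+I$. For the standard basis vectors $e_i$, these bounds and (17) give

$$\|Pe_i\|^2\le2/\lambda,\qquad\|R\Sigma e_i\|^2\le5,\qquad\|P\|\le1,\qquad\|R\Sigma\|^2\le2\lambda.$$

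Apply (3) to $PZR\Sigma=\sum_iz_i(Pe_i)(R\Sigma e_i)^{\mathsf T}$, and apply (2) to $PZRa_j'=\sum_iz_i(Pe_i)(Ra_j')_i$. With overwhelming probability over $Z$,

$$\|PZR\Sigma\|^2\le9\ell,\qquad\|PZRa_j'\|^2\le2\ell m/\lambda\quad\text{for all }j.$$

Fix such a $Z$, and set $p_j=R_\lambda a_j$ and $q_j=PZRa_j'$. Then

$$R_\lambda ARZP=\frac1{\sqrt n}\sum_j\xi_jp_jq_j^{\mathsf T}.$$

We have $\|p_j\|^2\le m$ and $\|q_j\|^2\le2\ell m/\lambda$. By (7) and (17),

$$\frac1n\Big\|\sum_jp_jp_j^{\mathsf T}\Big\|\le L\lambda,\qquad\frac1n\Big\|\sum_jq_jq_j^{\mathsf T}\Big\|\le L\|PZR\Sigma\|^2\le9\ell L.$$

A final application of (3), now over the $\xi_j$, gives w.o.p.

$$\|R_\lambda ARZP\|^2\le\ell\Big(\frac{2\ell m}{\lambda}\cdot L\lambda+m\cdot9\ell L\Big)=11\ell^2Lm.$$

Taking $R=R_{2\lambda}$ bounds the first matrix in the bracket of (6). The second is the transpose of $R_\lambda A^{\mathsf T}R_\lambda ZP$, and $A^{\mathsf T}$ satisfies the same hypotheses as $A$. Summing the $2\ell+1$ terms yields $\|\mathcal K_\Gamma(A,Z)\|=O(\ell^2\sqrt{Lm})\lesssim t$. ∎
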